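# A Short Proof of the Approximation Guarantee for the Robinson-Foulds Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pattengale, Gottlieb, and Moret showed that the Robinson-Foulds (RF) distances among $m\ge2$ phylogenetic trees on the same taxa can be estimated from a random Gaussian embedding in $O(\varepsilon^{-2}\log m)$ dimensions, for $0<\varepsilon<1$. Their proof invokes the Johnson-Lindenstrauss lemma. We give a self-contained proof whose core is one change of variables. It bounds overestimation and underestimation together and uses no moment generating function. With an explicit normalization, it yields the original constants: $\lceil 4\varepsilon^{-2}\ln m\rceil$ dimensions give all RF distances within factors $(1\pm\varepsilon)^2$ with probability at least $1-m^{-2}$. Four times as many dimensions give factors $1\pm\varepsilon$.

## 1 Introduction

A phylogenetic analysis often ends with many candidate trees, which must then be compared. The usual measure is the metric of [Robinson and Foulds (1981)], which the algorithm of [Day (1985)] computes in time linear in the number of taxa. For large collections, [Pattengale et al. (2007)] proposed replacing each tree by a short random vector. Their main result (their Theorem 3) is that squared Euclidean distances between these vectors approximate the RF distances.

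Their proof encodes trees as bit-vectors, relates the different norms of such vectors, and then cites the lemma of [Johnson and Lindenstrauss (1984)], which contains all the difficulty. That lemma has been reproved many times. Gaussian matrices were used by [Indyk and Motwani (1998)], and more general entries by [Achlioptas (2003), Matoušek (2008), Garivier and Pilliat (2025)]. The simplest proof known to us applies Chernoff's method to each tail of a chi-square variable, in the manner of [Dasgupta and Gupta (2003)]. Moment generating functions were avoided by [Rojo and Nguyen (2010)], who instead estimate Poisson sums and determine the dimension numerically.

In this paper we prove the theorem directly. The failure region consists of a small ball and the exterior of a large ball. These are dilates of the inside and the outside of the unit sphere, whose probabilities add up to 1. For a Gaussian of the right variance, the two dilations multiply probability by at most the same exponentially small factor, and so that factor bounds the probability of failure.

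The ingredients have precedents. Our substitution is the radial analogue of the folklore proof of $\Pr(Z>t)\le\frac12e^{-t^2/2}$ by translating the normal density. Gaussians of different widths are also compared in the lattice tail bound of [Banaszczyk (1993)]. Our choice of variance is not new either: it is the endpoint condition for the shortest unbiased confidence interval for a normal variance [Tate and Klett (1959)]. Optimal rescalings of random projections are studied through exact distributions in [Naor (2018), Skorski (2021)], and to our recollection Naor also derives this scale for Gaussian matrices. Our contribution is the short two-sided argument of Lemma 1, which we have not seen elsewhere.

Section 2 fixes terminology. Section 3 contains the entire proof of the approximation guarantee. Section 4 recovers the running time. Section 5 compares the proof with the standard one and explains how the constants of the original statement must be read.

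## 2 Terminology and Definitions

A *phylogenetic tree* on a set $S$ of $n$ taxa is an unrooted tree with leaf set $S$ and no vertex of degree 2. Deleting an edge divides the leaves into two parts, which form a *bipartition* of $S$. We write $B(T)$ for the set of bipartitions arising from the internal edges of $T$.

**Definition 1.** *The RF distance between phylogenetic trees $T$ and $T'$ on $S$ is*
$$RF(T,T')=\tfrac12\,|B(T)\,\triangle\,B(T')|,$$
*where $\triangle$ denotes symmetric difference.*

Throughout, $\|\cdot\|$ is the Euclidean norm, $k$ is a positive integer, $0<\varepsilon<1$, and
$$c=\frac1{2\varepsilon}\ln\frac{1+\varepsilon}{1-\varepsilon}=\frac1\varepsilon\int_0^\varepsilon\frac{du}{1-u^2}\ \ge\ 1 .$$
This number is close to 1 in practice; for $\varepsilon=0.1$ it is about $1.003$.

## 3 Theoretical Basis for the Approximation

### 3.1 Gaussian Representation

**Definition 2.** *Give each bipartition $s$ of $S$ an independent standard Gaussian vector $g_s\in\mathbb R^k$. The embedding of a tree and the estimated distance between two trees are*
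$$\Phi(T)=\sum_{s\in B(T)}g_s,\qquad D(T,T')=\frac{\|\Phi(T)-\Phi(T')\|^2}{2ck}.$$

This is the embedding of [Pattengale et al. (2007)]: the $g_s$ are the rows of their matrix $F$, and $\Phi(T)$ is their vector $v_TF$. They leave the normalizing constant unstated, and we take it to be $2ck$.

### 3.2 The Norm of a Gaussian Vector

**Lemma 1.** *Let $X\in\mathbb R^k$ have independent centered normal coordinates of variance $1/(ck)$. For $p\in\{1,2\}$,*
$$\Pr\bigl(\|X\|^p\notin[1-\varepsilon,\,1+\varepsilon]\bigr)\le e^{-k\varepsilon^2/p^2}.$$

*Proof.* The density $\varphi(x)$ of $X$ is proportional to $e^{-ck\|x\|^2/2}$. For $t>0$ put $q(t)=t^ke^{-ck(t^2-1)/2}$. If $t$ and $\|x\|$ lie on the same side of 1, then $(t^2-1)\|x\|^2\ge t^2-1$, so
$$t^k\varphi(tx)=t^ke^{-ck(t^2-1)\|x\|^2/2}\,\varphi(x)\le q(t)\,\varphi(x).$$
Let $a=(1-\varepsilon)^{1/p}$ and $b=(1+\varepsilon)^{1/p}$. Changing variables gives
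$$
\begin{aligned}
\Pr(\|X\|<a)&=\int_{\|x\|<1}a^k\varphi(ax)\,dx\ \le\ q(a)\Pr(\|X\|<1),\\
\Pr(\|X\|>b)&=\int_{\|x\|>1}b^k\varphi(bx)\,dx\ \le\ q(b)\Pr(\|X\|>1).
\end{aligned}
$$
We have $q(a)=q(b)$, because $\ln(b/a)=2c\varepsilon/p=c(b^2-a^2)/2$ for both values of $p$. The two tails therefore add up to at most this common value, which is
$$
\sqrt{q(a)q(b)}=(ab)^{k/2}e^{-ck(a^2+b^2-2)/4}=
\begin{cases}
(1-\varepsilon^2)^{k/2}\,e^{-ck\varepsilon^2/2}&\text{if }p=1,\\
(1-\varepsilon^2)^{k/4}&\text{if }p=2.
\end{cases}
$$
The claim follows from $1-\varepsilon^2\le e^{-\varepsilon^2}$ and $c\ge1$. □

### 3.3 The Guarantee

Part (1) below is the square of the norm inequality in Section 3.3 of [Pattengale et al. (2007)], with the dimension stated there and half the failure probability. Part (2) gives relative error $\varepsilon$ in the RF distance itself.

**Theorem 1.** *Let $T_1,\dots,T_m$ be phylogenetic trees on $S$, with $m\ge2$, and let $0<\varepsilon<1$.*

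1. *If $k\ge4\varepsilon^{-2}\ln m$, then with probability at least $1-\frac12m^{-2}$, for all $i,j$,*
$$(1-\varepsilon)^2\,RF(T_i,T_j)\le D(T_i,T_j)\le(1+\varepsilon)^2\,RF(T_i,T_j).$$
2. *If $k\ge16\varepsilon^{-2}\ln m$, then with probability at least $1-\frac12m^{-2}$, for all $i,j$,*
$$(1-\varepsilon)\,RF(T_i,T_j)\le D(T_i,T_j)\le(1+\varepsilon)\,RF(T_i,T_j).$$

*Proof.* Fix $i,j$ and let $d=2RF(T_i,T_j)$. Shared bipartitions cancel in $\Phi(T_i)-\Phi(T_j)$, leaving a signed sum of $d$ independent standard Gaussian vectors. If $d=0$, the estimate is exact. Otherwise
$$X=\frac{\Phi(T_i)-\Phi(T_j)}{\sqrt{ckd}}$$
is distributed as in Lemma 1, and $\|X\|^2=D(T_i,T_j)/RF(T_i,T_j)$. For $p\in\{1,2\}$, part $(p)$ thus fails for this pair with probability at most $e^{-k\varepsilon^2/p^2}\le m^{-4}$. Summing over the fewer than $m^2/2$ pairs completes the proof. □

## 4 Implementation

Only the vectors $g_s$ of bipartitions that occur in the input need to be drawn. To recognize repeated bipartitions we use the XOR labels of [Pattengale et al. (2007)], who build on [Amenta et al. (2003)]. We charge unit cost for real arithmetic, for a Gaussian sample, and for drawing or operating on a word of $O(\log(mn))$ bits.

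**Corollary 1.** *In this model, $m\ge2$ trees on $n$ taxa can be embedded in $O(mnk)$ time, after which each estimate takes $O(k)$ time. For $k$ as in either part of Theorem 1, the inequalities of that part hold for the computed estimates with probability at least $1-m^{-2}$.*

*Proof.* Root all trees at the same taxon, and represent a bipartition by its side that omits the root. Give each taxon an independent uniform label of $w=\lceil2\log_2(m^2n)\rceil$ bits, and label each set by the XOR of the labels of its members. A bottom-up traversal labels the bipartitions of a tree in $O(n)$ time.

Two distinct sets receive the same label with probability $2^{-w}$, as we see by fixing all taxon labels except one in their symmetric difference. At most $mn$ bipartitions occur, so the probability of any collision is at most $\frac12(mn)^22^{-w}\le\frac12m^{-2}$.

Group equal labels in $O(mn)$ time, using a constant number of radix sort passes. Draw one Gaussian vector per group, and add it to the embedding of each tree represented in the group. This takes $O(mnk)$ time. Conditional on any labeling without collisions, the embeddings are distributed as in Definition 2, so Theorem 1 applies. The two failure probabilities add up to at most $m^{-2}$. □

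With the smallest permitted $k$, all pairwise estimates take $O(\varepsilon^{-2}m(n+m)\log m)$ time. For fixed $\varepsilon$, this is the bound in the original paper.

## 5 Comparison with Earlier Analyses

Nothing in this section is needed for the proofs above.

### 5.1 The Standard Proof

Table 1 sets Lemma 1 beside the usual Gaussian argument, as recounted in Section 2 of [Rojo and Nguyen (2010)]. Both arguments begin by reducing to one Gaussian vector and end with a union bound.

Table 1: Steps in Bounding the Error of a Squared Norm

| | Chernoff's method | Lemma 1 |
|---|---|---|
| Bounding a tail | Markov's inequality for an exponential, factored over coordinates | substitution $x\mapsto tx$ |
| Gaussian integral evaluated | $\mathbb E\,e^{\lambda Z^2}$ for $\lambda<\frac12$ | none |
| Parameters | $\lambda$, optimized for each tail | $c$, from one linear equation |
| Final estimate | $\ln(1\pm\varepsilon)$ to second or third order | $1-x\le e^{-x}$ |
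| Resulting bound | $2e^{-k(\varepsilon^2/4-\varepsilon^3/6)}$ | $e^{-k\varepsilon^2/4}$ |

The methods are related, since $q(t)$ is Chernoff's bound at a particular value of $\lambda$. The substitution reaches it without computing an exponential moment. It also retains the complementary probabilities that remove the factor 2, while the choice of $c$ removes the cubic term.

Our argument does rely on the Gaussian density. It does not cover the discrete entries of [Achlioptas (2003)], which the original paper offers as an alternative.

### 5.2 Reading the Constants

One may prefer the unbiased estimate $\|\Phi(T)-\Phi(T')\|^2/(2k)$. Both parts of Theorem 1 hold for it once the lower bound on $k$ is multiplied by $(1+\varepsilon)^2$. To see this, apply the theorem with $\eta=\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. The unbiased estimate is $cD$, and now $1\le c\le1/(1-\eta^2)$, so that $c(1+\eta)\le1+\varepsilon$.

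The original statement suppresses both the normalization and the effect of squaring on $\varepsilon$. The next result shows that neither can be ignored if its constants are to be kept.

**Proposition 1.** *Let $k=\lceil4\varepsilon^{-2}\ln m\rceil$. Each of the following guarantees fails with probability greater than $m^{-2}$ for some $m$, some $\varepsilon$, and some collection of $m$ trees:*

1. *factors $1\pm\varepsilon$ for all pairs, with any deterministic normalization of $\|\Phi(T)-\Phi(T')\|^2$;*
2. *factors $(1\pm\varepsilon)^2$ for all pairs, with the unbiased estimate.*

*Proof.* (1) Fix $m=10$ and one pair of trees at positive distance, and let $\varepsilon\to0$. The variable $Y=\|\Phi(T)-\Phi(T')\|^2/(2RF(T,T'))$ is chi-square with $k$ degrees of freedom. Under any normalization, success confines $\sqrt{k/2}\,\ln(Y/k)$ to an interval of length $2c\varepsilon\sqrt{k/2}$, which tends to $2\sqrt{2\ln10}$. By the central limit theorem, the distribution function of this variable converges uniformly to that of a standard normal $Z$. The failure probability is therefore at least $\Pr(|Z|>\sqrt{2\ln10})-o(1)$, which eventually exceeds $0.03>m^{-2}$.

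(2) Fix $\varepsilon=\frac12$ and let $m\to\infty$. Take $m$ distinct trees with one internal edge each, so that their embeddings $g_1,\dots,g_m$ are independent standard Gaussian vectors. The guarantee fails on each event $A_{ij}=\{\|g_i-g_j\|^2>9k/2\}$. Cramér's theorem gives $\Pr(\chi^2_k>rk)=e^{-k(r-1-\ln r)/2+o(k)}$ for fixed $r>1$. Taking $r=9/4$, we obtain
$$\sum_{i<j}\Pr(A_{ij})=m^{-\beta+o(1)},\qquad\beta=8-8\ln\tfrac94\approx1.51 .$$

Events with disjoint indices are independent, so the probabilities of their pairwise intersections sum to $O(m^{-3})$. For events sharing an index, $\|g_1-g_2\|^2+\|g_1-g_3\|^2$ is distributed as $3U+V$, with $U$ and $V$ independent $\chi^2_k$ variables. Hence
$$\Pr(A_{12}\cap A_{13})\le e^{-0.9k}\,\mathbb E\,e^{(3U+V)/10}=e^{-0.9k}(0.32)^{-k/2}\le m^{-5},$$
and these intersections contribute $O(m^{-2})$. By Bonferroni's inequality, the failure probability is at least $m^{-\beta+o(1)}$, which exceeds $m^{-2}$ for large $m$. □

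## 6 Conclusion

The guarantee for the Gaussian embedding of phylogenetic trees follows from the cancellation of shared bipartitions, a dilation of the Gaussian density, and a union bound. Once the normalization is made explicit, this argument gives the dimension and the success probability stated by Pattengale, Gottlieb, and Moret. Lemma 1 makes no reference to trees, so it can also replace the tail estimates in the Gaussian proof of the Johnson-Lindenstrauss lemma.

## References

[Achlioptas (2003)] Achlioptas, D., 2003. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. J. Comput. Syst. Sci. 66, 671–687.

[Amenta et al. (2003)] Amenta, N., Clarke, F., St. John, K., 2003. A linear-time majority tree algorithm. In: Proc. WABI'03. Vol. 2812 of Lecture Notes in Computer Science. Springer-Verlag.

[Banaszczyk (1993)] Banaszczyk, W., 1993. New bounds in some transference theorems in the geometry of numbers. Math. Ann. 296, 625–635.

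[Dasgupta and Gupta (2003)] Dasgupta, S., Gupta, A., 2003. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Alg. 22, 60–65.

[Day (1985)] Day, W., 1985. Optimal algorithms for comparing trees with labeled leaves. J. Classif. 2, 7–28.

[Garivier and Pilliat (2025)] Garivier, A., Pilliat, E., 2025. On sparsity and sub-Gaussianity in the Johnson-Lindenstrauss lemma. Trans. Mach. Learn. Res. arXiv:2409.06275.

[Indyk and Motwani (1998)] Indyk, P., Motwani, R., 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In: Proc. STOC'98. ACM Press, pp. 604–613.

[Johnson and Lindenstrauss (1984)] Johnson, W., Lindenstrauss, J., 1984. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 189–206.

[Matoušek (2008)] Matoušek, J., 2008. On variants of the Johnson-Lindenstrauss lemma. Random Struct. Alg. 33, 142–156.

[Naor (2018)] Naor, A., 2018. Metric dimension reduction: A snapshot of the Ribe program. arXiv:1809.02376.

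[Pattengale et al. (2007)] Pattengale, N., Gottlieb, E., Moret, B., 2007. Efficiently computing the Robinson-Foulds metric. J. Comput. Biol. 14, 724–735.

[Robinson and Foulds (1981)] Robinson, D., Foulds, L., 1981. Comparison of phylogenetic trees. Math. Biosciences 53, 131–147.

[Rojo and Nguyen (2010)] Rojo, J., Nguyen, T., 2010. Improving the Johnson-Lindenstrauss lemma. arXiv:1005.1440.

[Skorski (2021)] Skorski, M., 2021. Confidence-optimal random embeddings. arXiv:2104.05628.

[Tate and Klett (1959)] Tate, R., Klett, G., 1959. Optimal confidence intervals for the variance of a normal distribution. J. American Stat. Assoc. 54, 674–682.
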